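\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\SUB}{\mathrm{SUB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\bar{a}}
\newcommand{\bc}{\bar{c}}
\newcommand{\bv}{\bar{v}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}
\newcommand{\bL}{\bar{L}}

\begin{document}

\title{\Large A Short Proof of the Rounding Theorem for\\
Submodular Maximization with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to maximize a non-negative submodular function under a fixed
number of knapsack constraints is to solve a continuous relaxation and round
the result. Kulik, Shachnai and Tamir proved that almost nothing is lost in
this way: a ratio of $\alpha$ for the relaxation gives a ratio of
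$\alpha-\eps$ for the discrete problem. Their reduction is randomized, and it
can be made deterministic if the relaxed objective can be evaluated.

We give one short, self-contained proof of both statements. The observation
behind it is that the submodular function can be carried through the usual
proof of the Chernoff bound, at the price of a factor of $2$. The sampled set
is never repaired or pruned, and no correlation inequality is used. The same
calculation yields the deterministic algorithm, without pipage rounding.
\end{abstract}

\section{Introduction}

Let $U$ be a universe of $n$ elements. A function $f:2^U\to\mathbb{R}_+$ is
\emph{submodular} when
\[
f(S)+f(T)\ \ge\ f(S\cup T)+f(S\cap T)\qquad\text{for all } S,T\subseteq U .
\]
Coverage functions and cut functions of graphs are typical examples. The
former are monotone and the latter are not. We assume neither monotonicity nor
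$f(\emptyset)=0$.

In \emph{submodular maximization with $d$ knapsack constraints} ($\SUB$), the
function $f$ is given by an oracle, each $i\in U$ has a cost vector
$\bc(i)\in\mathbb{R}_+^d$, and there is a budget $\bL\in\mathbb{R}_+^d$. The
dimension $d$ is a constant. A set $S$ is \emph{feasible} if
$\sum_{i\in S}\bc(i)\le\bL$. We want a feasible set of largest value, and we
write $\OPT$ for this value.

For $\by\in[0,1]^U$, the notation $R\sim\by$ means that $R$ contains each $i$
independently with probability $y_i$. The \emph{extension by expectation} (or
multilinear extension) of $f$ is
\[
F(\by)=E[f(R)]=\sum_{S\subseteq U}f(S)\prod_{i\in S}y_i\prod_{i\notin S}(1-y_i).
\]
In the \emph{continuous problem}, a vector $\bx\in[0,1]^U$ is feasible if
$\sum_i x_i\bc(i)\le\bL$. An \emph{$\alpha$-approximation algorithm for the
continuous problem with respect to $f$}, where $0<\alpha\le1$, takes any
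non-negative costs and budget and returns a feasible $\bx$ with
$F(\bx)\ge\alpha\cdot\OPT$. (For a randomized algorithm this is required in
expectation.) The benchmark is the integral optimum. For each fixed
$\delta>0$, polynomial time algorithms of this kind were given by
Vondr\'ak~\cite{Vo08} with $\alpha=1-e^{-1}-\delta$ for monotone $f$, and by
Lee et al.~\cite{LMNS09} with $\alpha=1/4-\delta$ for general $f$.

Kulik, Shachnai and Tamir~\cite[Theorem~2.6]{KST} showed that any such
algorithm gives a randomized $(\alpha-\eps)$-approximation for $\SUB$. They
remove the expensive elements by enumeration and then sample a set from the
fractional solution. The sample rarely exceeds the budget by much. The
difficulty is that these rare samples might carry much of the expected
\emph{value}. To exclude this, they split an overweight sample into feasible
sets, bound its value by a multiple of $\OPT$, and sum tail bounds over all
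scales of overflow. A fixing procedure then handles the slightly overweight
samples. Their deterministic version~\cite[Theorem~3.4]{KST} also needs
geometric rounding of the costs, two passes of pipage rounding, and an
exhaustive search.

\subsection{Our Results}

We reprove both theorems in full (Theorems~\ref{thm:main} and~\ref{thm:det}).
The difficulty above is settled by one inequality, Theorem~\ref{thm:prob}. The
proof of the Chernoff bound estimates $E[w(R)]$ for a product weight $w$. We
estimate $E[f(R)w(R)]$ instead. Up to normalization, this is the value of $F$
at a nearby point, and concavity of $F$ along non-negative directions bounds
that value. Since the expression can be evaluated from $F$, it also serves for
the derandomization.

The tools themselves are old. The concavity property appears
in~\cite{Vo08,CCPV11}. Reweighting a product distribution is the exponential
tilting of large deviations theory. Derandomization with product weights
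follows Raghavan~\cite{Ra88} and Young~\cite{Yo95}. The enumeration step,
including the residual problem, is that of~\cite{KST} (see also~\cite{Sv04}),
and we only shorten its analysis. Our contribution is Theorem~\ref{thm:prob}
and its use in rounding, which we have not seen elsewhere.

\subsection{Recent Developments}

The closest earlier algorithm is due to Fadaei, Fazli and Safari~\cite{FFS11},
whose work was concurrent with~\cite{KST}. They leave an $\eps$ fraction of the
budget unused, sample once, and reject the sample if it is infeasible.
Rejection was also used in~\cite{LMNS09}. We round in essentially the same
way. Their analysis, like that of~\cite{KST}, bounds the value and the
probability of each level of overflow, and then sums over the levels.

The simplest earlier route that we know is that of Chekuri, Vondr\'ak and
Zenklusen~\cite{CVZ14}. After enumeration, they scale the fractional solution
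using concavity, and obtain a monotone contention resolution scheme from the
Chernoff bound. They then apply a general theorem on such schemes, which
extends a result of Bansal et al.~\cite{BKNS10}. That theorem rests on the FKG
inequality and, for non-monotone $f$, on a step that prunes the sample.
Aggarwal~\cite{Ag26} recently used a variant of this route. Our proof keeps
only the enumeration, the concavity and the Chernoff calculation, all three
proved below, and it covers the deterministic theorem as well.

For non-monotone functions, the ratio for the continuous problem has since
risen to $0.401$~\cite{BF24} and then to $2\sqrt3-3-\eps$~\cite{AD26}. The
latter paper passes to $\SUB$ through~\cite{KST}. Chen et al.~\cite{CGLSZ}
have now characterized the optimal ratio, and they approach it
deterministically for $\SUB$. They reduce knapsacks to partition matroids.
That reduction calls an algorithm for a matroid constraint, so its hypothesis
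differs from the one considered here.

\section{Maximizing Submodular Functions}

\subsection{Preliminaries}

\paragraph{Notation:}
Fix a rational $\eps\in(0,1)$, and put
\[
k=\left\lceil \frac{2}{\eps^2}\ln\frac{2d}{\eps}\right\rceil,
\qquad h=\frac{dk}{\eps}.
\]
Call an element $i$ \emph{small} if $\bc(i)\le\bL/k$, and \emph{big} if it is
not small. We write $\bc(S)$ for the total cost of a set $S$, and $c_r(S)$ for
its $r$-th entry. We let $[S]=S$ if $S$ is feasible, and $[S]=\emptyset$ if it
is not.

The rounding uses submodularity only through the following standard
consequence of concavity (Lemma~\ref{lem:concave}). For $0<\theta<1$ and
$\by,\bz\in[0,1]^U$,
\begin{equation}\label{eq:scale}
\theta\bz\le\by\le\bz\quad\Longrightarrow\quad F(\by)\ge\theta F(\bz).
\end{equation}

\paragraph{Overview:}
Section~\ref{sec:prob} proves the key inequality. Section~\ref{sec:round} uses
it to round instances in which every element is small, and
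Section~\ref{sec:alg} reduces the general problem to such instances.

\subsection{A Probabilistic Theorem}\label{sec:prob}

\begin{theorem}\label{thm:prob}
Let $\ba,\by\in[0,1]^U$, let $R\sim\by$, and let $w(S)=\prod_{i\in S}(1+a_i)$.
Then
\[
E[f(R)\,w(R)]\ \le\ 2F(\by)\exp\Big(\sum_{i\in U}a_iy_i\Big).
\]
\end{theorem}

\begin{proof}
Define $\bz\in[0,1]^U$ by
\[
z_i=\frac{(1+a_i)y_i}{1+a_iy_i},\qquad\text{so that}\qquad
1-z_i=\frac{1-y_i}{1+a_iy_i}.
\]
Writing out the expectation gives
\begin{equation}\label{eq:tilt}
\begin{split}
E[f(R)\,w(R)]
&=\sum_{S\subseteq U}f(S)\prod_{i\in S}(1+a_i)y_i\prod_{i\notin S}(1-y_i)\\
&=F(\bz)\prod_{i\in U}(1+a_iy_i).
\end{split}
\end{equation}
As $\by\le\bz\le2\by$, we have $F(\bz)\le2F(\by)$ by~\eqref{eq:scale}.
Finally, $1+a_iy_i\le e^{a_iy_i}$.
\end{proof}

\subsection{Rounding Instances with No Big Elements}\label{sec:round}

Suppose that all elements are small. Rescaling each dimension, we may assume
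that $L_r=k$ and $0\le c_r(i)\le1$ for all $r$ and $i$. (If $L_r=0$, all costs
in dimension $r$ are zero, so setting $L_r=k$ changes nothing.)

\medskip
\noindent{\bf Randomized Rounding Algorithm}\\
{\bf Input:} An instance with no big elements, and a feasible vector $\bx$.
\begin{enumerate}
\item Draw $R\sim(1-\eps)\bx$.
\item Return $[R]$.
\end{enumerate}

For the analysis we replace the constraints by a penalty. Define
\[
w_r(S)=\prod_{i\in S}\big(1+\eps c_r(i)\big),
\qquad
g(S)=f(S)\Big(1-\sum_{r=1}^d\frac{w_r(S)}{(1+\eps)^k}\Big).
\]

\begin{lemma}\label{lem:round}
Every $S\subseteq U$ satisfies $f([S])\ge g(S)$. If $\bx$ is feasible and
$R\sim(1-\eps)\bx$, then
\[
E[f([R])]\ \ge\ E[g(R)]\ \ge\ (1-\eps)^2F(\bx).
\]
\end{lemma}

\begin{proof}
If $S$ is feasible, then $g(S)\le f(S)=f([S])$. Otherwise $c_r(S)>k$ for some
$r$. Since $1+\eps t\ge(1+\eps)^t$ for $t\in[0,1]$, we get
$w_r(S)>(1+\eps)^k$, and hence $g(S)\le0\le f([S])$.

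Let $\by=(1-\eps)\bx$. For each $r$, apply Theorem~\ref{thm:prob} with
$a_i=\eps c_r(i)$. Feasibility of $\bx$ gives
$\sum_i a_iy_i\le(\eps-\eps^2)k$. Using $\ln(1+\eps)\ge\eps-\eps^2/2$ and the
choice of $k$, we obtain
\[
\frac{E[f(R)\,w_r(R)]}{(1+\eps)^k}
\ \le\ 2F(\by)\,\frac{e^{(\eps-\eps^2)k}}{e^{(\eps-\eps^2/2)k}}
\ =\ 2F(\by)\,e^{-\eps^2k/2}
\ \le\ \frac{\eps}{d}\,F(\by).
\]
Summing over $r$ yields $E[g(R)]\ge(1-\eps)F(\by)$, and
$F(\by)\ge(1-\eps)F(\bx)$ by~\eqref{eq:scale}.
\end{proof}

\subsection{A Randomized Approximation Algorithm}\label{sec:alg}

Now take an arbitrary instance and a feasible set $T$. As in~\cite{KST}, the
\emph{residual problem} for $T$ has budget $\bL'=\bL-\bc(T)$ and universe
\[
U'=T\cup\{i\in U\setminus T:\ \bc(i)\le\bL'/k\}.
\]
The elements of $T$ now cost nothing, the other elements keep their costs, and
the objective is still $f$. This instance has no big elements. A set that is
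feasible for it has original cost at most $\bL'+\bc(T)=\bL$, so it is feasible
for the original instance too.

\begin{lemma}\label{lem:enum}
There is a feasible set $T$ with $|T|\le h$ whose residual problem has optimum
at least $(1-\eps)\OPT$.
\end{lemma}

\begin{proof}
We may assume $\OPT>0$. Let $O$ be an optimal solution, and choose
$T\subseteq O$ to maximize $f(T)-|T|\cdot\OPT/h$. The maximum is at least
$f(\emptyset)\ge0$, while $f(T)\le\OPT$. Hence $|T|\le h$.

Let $B=O\setminus U'$. We have $\bc(B)\le\bc(O\setminus T)\le\bL'$, and each
$i\in B$ has $c_r(i)>L'_r/k$ for some $r$. Thus $|B|\le dk=\eps h$. By
submodularity, and then by the choice of $T$,
\[
f(O)-f(O\setminus B)\ \le\ f(T\cup B)-f(T)\ \le\ |B|\cdot\OPT/h\ \le\ \eps\,\OPT .
\]
The set $O\setminus B$ is feasible for the residual problem, which proves the
lemma.
\end{proof}

\noindent{\bf Approximation Algorithm for $\SUB$}\\
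{\bf Input:} An instance of $\SUB$, and an $\alpha$-approximation algorithm
$\cA$ for the continuous problem.
\begin{enumerate}
\item For each feasible $T\subseteq U$ with $|T|\le h$, run $\cA$ on the
residual problem for $T$,\footnote{As in~\cite{KST}, this applies $\cA$ to a
subset of the universe. Appendix~\ref{app} shows that an algorithm which
accepts only the whole of $U$ also suffices.} and round its output as in
Section~\ref{sec:round}.
\item Output the most valuable of the resulting sets.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $f$ be non-negative and submodular, and let $\cA$ be a polynomial time
$\alpha$-approximation algorithm for the continuous problem with respect to
$f$. For every fixed $\eps>0$, $\SUB$ with objective $f$ has a randomized
polynomial time $(\alpha-\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
The algorithm makes at most $(n+1)^h$ calls to $\cA$, and its output is always
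feasible. By Lemma~\ref{lem:round}, the iteration for the set $T$ of
Lemma~\ref{lem:enum} produces a set of expected value at least
\[
(1-\eps)^2\cdot\alpha\cdot(1-\eps)\OPT\ \ge\ (\alpha-3\eps)\OPT .
\]
It remains to replace $\eps$ by $\eps/3$.
\end{proof}

Taking $\cA$ from~\cite{LMNS09} and from~\cite{Vo08} recovers the ratios
of~\cite{KST}, namely $1/4-\eps$ in general and $1-e^{-1}-\eps$ for monotone
functions.

\section{A Deterministic Approximation Algorithm}

Assume now that an oracle for $F$ is available, and consider again an instance
with no big elements. For $\by\in[0,1]^U$ and $R\sim\by$, let
\[
G(\by)=E[g(R)]=F(\by)-(1+\eps)^{-k}\sum_{r=1}^dE[f(R)\,w_r(R)].
\]
Identity~\eqref{eq:tilt} evaluates each term of the sum with one oracle call
and $O(n)$ rational operations. We can therefore apply the method of
conditional expectations to $g$.

\medskip
\noindent{\bf Deterministic Rounding Algorithm}\\
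{\bf Input:} An instance with no big elements, and a feasible vector $\bx$.
\begin{enumerate}
\item Start with $\by=(1-\eps)\bx$.
\item For each $i\in U$ in turn, set $y_i$ to $0$ or to $1$, whichever gives
the larger value of $G(\by)$.
\item Return $[S]$, where $S=\{i: y_i=1\}$.
\end{enumerate}

\begin{theorem}\label{thm:det}
In Theorem~\ref{thm:main}, suppose that $\cA$ is deterministic and that an
oracle for $F$ is given. Then the ratio $\alpha-\eps$ is achieved
deterministically in polynomial time.
\end{theorem}

\begin{proof}
The function $G$ is affine in each coordinate, so Step~2 never decreases it.
At the end $G(\by)=g(S)$. By Lemma~\ref{lem:round},
\[
f([S])\ \ge\ g(S)\ \ge\ G\big((1-\eps)\bx\big)\ \ge\ (1-\eps)^2F(\bx).
\]
With this rounding in place of the randomized one, the proof of
Theorem~\ref{thm:main} applies unchanged.
\end{proof}

As noted in~\cite{KST}, the algorithms of~\cite{LMNS09,Vo08} need no randomness
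once $F$ can be evaluated. The ratios $1/4-\eps$ and $1-e^{-1}-\eps$ then hold
deterministically. This includes maximum coverage with $d$ knapsack
constraints, where $F$ has an explicit formula.

\section{Discussion}

Lemma~\ref{lem:round} gives slightly more than the corresponding lemma
of~\cite{KST}. It needs no assumption such as $F(\bx)\ge\OPT/5$. Moreover, the
randomized rounding never evaluates $f$, so one distribution over feasible
sets serves all non-negative submodular functions at once.

Both rounding algorithms run in polynomial time even when $d$ is part of the
input. Only the enumeration requires $d$ and $\eps$ to be fixed. It ranges over
sets of size $O(d\eps^{-3}\log(2d/\eps))$, compared with
$\lceil d\eps^{-4}\rceil$ in~\cite{KST}. We have not tried to optimize this
exponent.

\begin{thebibliography}{99}

\bibitem{Ag26}
V.~Aggarwal.
Geometry-dependent approximation for non-monotone $k$-submodular maximization.
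arXiv:2610.04049, 2026.

\bibitem{AD26}
V.~Aggarwal and D.~Du.
A $(2\sqrt3-3)$-approximation for online and offline non-monotone
DR-submodular maximization.
arXiv:2610.21072, 2026.

\bibitem{BKNS10}
N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan.
On $k$-column sparse packing programs.
In \emph{IPCO}, 2010.

\bibitem{BF24}
N.~Buchbinder and M.~Feldman.
Constrained submodular maximization via new bounds for DR-submodular
functions.
In \emph{STOC}, 2024.

\bibitem{CCPV11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CVZ14}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
resolution schemes.
\emph{SIAM J. Comput.}, 43(6), 2014. arXiv:1105.4593.

\bibitem{CGLSZ}
S.~Chen, Y.~Gao, K.~Lin, X.~Sun, and J.~Zhang.
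The optimal approximation threshold for nonnegative DR-submodular maximization
under down-closed convex constraints.
arXiv:2612.50790.

\bibitem{FFS11}
S.~Fadaei, M.~Fazli, and M.~Safari.
Maximizing non-monotone submodular set functions subject to different
constraints: Combined algorithms.
arXiv:1101.2973, 2011.

\bibitem{KST}
A.~Kulik, H.~Shachnai, and T.~Tamir.
Approximations for monotone and non-monotone submodular maximization with
knapsack constraints.
arXiv:1101.2940, 2011 (the version quoted here).
Journal version: \emph{Math. Oper. Res.}, 38(4):729--739, 2013.

\bibitem{LMNS09}
J.~Lee, V.~Mirrokni, V.~Nagarajan, and M.~Sviridenko.
Non-monotone submodular maximization under matroid and knapsack constraints.
In \emph{STOC}, 2009.

\bibitem{Ra88}
P.~Raghavan.
Probabilistic construction of deterministic algorithms: Approximating packing
integer programs.
\emph{J. Comput. Syst. Sci.}, 37(2), 1988.

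\bibitem{Sv04}
M.~Sviridenko.
A note on maximizing a submodular set function subject to a knapsack
constraint.
\emph{Oper. Res. Lett.}, 32:41--43, 2004.

\bibitem{Vo08}
J.~Vondr\'ak.
Optimal approximation for the submodular welfare problem in the value oracle
model.
In \emph{STOC}, 2008.

\bibitem{Yo95}
N.~E. Young.
Randomized rounding without solving the linear program.
In \emph{SODA}, 1995.

\end{thebibliography}

\appendix

\section{Basic Properties of Submodular Functions}\label{app}

For completeness we prove~\eqref{eq:scale}, by the concavity argument
of~\cite{Vo08,CCPV11}.

\begin{lemma}\label{lem:concave}
If $0<\theta<1$ and $\by,\bz\in[0,1]^U$ satisfy $\theta\bz\le\by\le\bz$, then
$F(\by)\ge\theta F(\bz)$.
\end{lemma}

\begin{proof}
Since $F$ is multilinear, $\partial_i^2F=0$. For $i\ne j$, the derivative
$\partial_i\partial_jF$ at a point of $[0,1]^U$ is a weighted average, over
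$S\subseteq U\setminus\{i,j\}$, of the quantities
\[
f(S\cup\{i,j\})-f(S\cup\{i\})-f(S\cup\{j\})+f(S)\ \le\ 0 .
\]
Put $\bv=(\bz-\by)/(1-\theta)$, so that $0\le\bv\le\bz$. The function
$\varphi(t)=F(\bz-t\bv)$ is non-negative on $[0,1]$. It is also concave, as
$\varphi''=\sum_{i,j}v_iv_j\,\partial_i\partial_jF\le0$. Hence
\[
F(\by)=\varphi(1-\theta)\ \ge\ \theta\varphi(0)+(1-\theta)\varphi(1)
\ \ge\ \theta F(\bz).\qedhere
\]
\end{proof}

\paragraph{Restricting the universe.}
Suppose that $\cA$ accepts only instances on the whole of $U$. We can then
simulate the deletion of elements by a choice of costs. We use subadditivity,
$f(S\cup T)\le f(S)+f(T)$, which follows from submodularity and $f\ge0$.

Let $M\le\OPT$ be the largest value of a feasible set with at most one element.
If $M=0$, then $\OPT=0$ by subadditivity, and there is nothing to prove.
Otherwise, scale the residual budgets to $k$ as in Section~\ref{sec:round}, and
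put each $i\notin U'$ back with cost $k f(\{i\})/(\eps M)$ in every dimension.
This cannot lower the optimum of the residual problem. The vector $\bx$
returned by $\cA$ is feasible, so $\sum_{i\notin U'}x_if(\{i\})\le\eps M$. Now
take expectations, for $R\sim\bx$, in
\[
f(R)\ \le\ f(R\cap U')+\sum_{i\in R\setminus U'}f(\{i\}).
\]
This shows that restricting $\bx$ to $U'$ lowers $F(\bx)$ by at most
$\eps\,\OPT$. The restricted vector is feasible for the residual problem, and
we round it as before. The proofs of Theorems~\ref{thm:main}
and~\ref{thm:det} then give $\alpha-4\eps$ in place of $\alpha-3\eps$, and we
replace $\eps$ by $\eps/4$.

\end{document}
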